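# The existence of solutions to quasiconvex variational problems of linear growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vectorial problem of minimizing $\int_\Omega L(\nabla u)\,dx$ on $\phi+W^{1,1}_0(\Omega;\mathbb R^N)$, $\Omega\subset\mathbb R^n$, is shown to be solvable for a class of strongly quasiconvex Lagrangians of linear growth that need not be convex, even at infinity. We require that $L$ differ from a $C^2$ one-homogeneous function by a term of order $|\xi|^{2-\mu}$, with corresponding bounds on two derivatives and a matching lower bound on the radial second derivative. Here $1<\mu<2$ if $n=2$, and $1<\mu<1+\frac4{n+4}$ if $n\ge3$. The domain and the datum are of class $C^2$, and no sign is imposed on the curvature of the boundary. In the plane the threshold $2$ is optimal. Moreover, minimizing sequences are precompact in norm, and every critical point of the relaxed functional belongs to the Dirichlet class.

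## 1. Introduction

This paper concerns the problem

$$\text{minimize}\ \int_\Omega L(\nabla u(x))\,dx\quad\text{on}\quad\phi+W^{1,1}_0(\Omega;\mathbb R^N),\tag{1}$$

where $L$ is quasiconvex and grows linearly. For growth of order $p>1$, quasiconvexity yields a solution by Morrey's method. For linear growth the method yields only a map of bounded variation [2], which may jump, have a Cantor part, or miss the boundary datum.

For $N=1$ and $L(\xi)=l(|\xi|)$, with $l$ even, strictly convex and $l''$ non-increasing on $[0,\infty)$, Cellina and Staicu [8] determined when (1) is solvable for all $C^2$ domains and data. This happens exactly when the polar $l^*$ is continuous as an extended-valued function, a condition that goes back to [9]. Beck, Bulíček and Maringová [5] obtained the criterion in the form $\int^\infty t\,l''(t)\,dt=\infty$. If $l''(t)\sim t^{-\mu}$, it reads $\mu\le2$. Both proofs rest on barriers. The authors of [8] point to elasticity as a source of such Lagrangians, and leave the vectorial case aside.

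For convex systems, $\mu$-ellipticity excludes a singular part of the derivative inside $\Omega$ when $\mu\le3$. This is due to Fussangel, Gmeineder and Nguyen [10], after [6, 7], and it fails for $\mu>3$ [11]. These results do not give attainment of the boundary datum. Meyer [15] proves attainment for convex systems with a special structure, on uniformly convex parts of the boundary. For quasiconvex Lagrangians, Gmeineder and Kristensen [12] prove partial regularity of relaxed minimizers, which leaves room for both kinds of defect.

We show that the phenomenon found in [8] depends neither on the maximum principle nor on convexity. Under Assumption 1 below, a quantitative form of their condition combined with strong quasiconvexity and asymptotic homogeneity, problem (1) is solvable on every $C^2$ domain for every $C^2$ datum. The admissible range is $1<\mu<2$ in the plane and $1<\mu<1+\frac4{n+4}$ for $n\ge3$. In particular, the model $|\xi|-\sqrt{|\xi|}$ of [8] has quasiconvex counterparts, covered in dimensions two and three, in which the norm is replaced by a non-convex function. We do not settle the endpoint $\mu=2$, nor the range $1+\frac4{n+4}\le\mu<2$ for $n\ge3$.

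The proof starts from two known facts. The singular part of a gradient has rank one (Alberti [1]), and one-homogeneous rank-one convex functions are convex at rank-one matrices (Kirchheim and Kristensen [13]). Hence, in the Euler equation as formulated by Anzellotti [4], monotonicity can fail only between two points where the gradient is far from the large rank-one matrices. Near the singular part such points fill little volume. We show that they also carry superlinearly little mass, an estimate similar in purpose to Almgren's strong Lipschitz approximation. The resulting decay is incompatible with $|Du|(B_r)=O(r^{n-1})$. The planar argument also uses the monotonicity of a stream function, which is related to the rigidity theorem of Leonardi and Saracco [14].

## 2. Notation and preliminary results

Let $n\ge2$, $N\ge1$ and $\mathbb M=\mathbb R^{N\times n}$. The set of unit matrices of rank one is $\mathcal R$. We write $\hat\xi=\xi/|\xi|$, $\langle\xi\rangle=\max\{1,|\xi|\}$ and $x=(x',x_n)$. The set $\Omega$ is always open and bounded with $C^2$ boundary, and $\phi\in C^2(\overline\Omega;\mathbb R^N)$. The positive constants $c,C$ may change from line to line.

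**Assumption 1.** *$L\in C^2(\mathbb M)$ and, for some $\mu>1$:*

- *(L1) for some $c_0>0$, the function $L-c_0\sqrt{1+|\cdot|^2}$ is quasiconvex and bounded below;*
- *(L2) there is a positively one-homogeneous $F\in C^2(\mathbb M\setminus\{0\})$ such that $|D^j(L-F)(\xi)|\le C|\xi|^{2-\mu-j}$ for $|\xi|\ge1$ and $j=0,1,2$;*
- *(L3) $D^2L(\xi)[\xi,\xi]\ge c|\xi|^{2-\mu}$ for $|\xi|$ large.*

Set $G(\xi)=DL(\xi)\cdot\xi-L(\xi)$. For $\mu\le2$, (L3) implies $G(\xi)\to+\infty$ as $|\xi|\to\infty$. For convex $L$ we have $G=L^*(DL)$, so this is the condition of [8]. Put

$$\mu_2=2,\qquad\mu_n=1+\frac4{n+4}\quad(n\ge3).$$

**Theorem 1.** *Let Assumption 1 hold with $1<\mu<\mu_n$. Then (1) has a solution for every $\Omega$ and $\phi$ as above. Every minimizing sequence has a subsequence that converges to a solution in the norm of $W^{1,1}$.*

Let $\mathcal X$ be the set of $w\in BV(\mathbb R^n;\mathbb R^N)$ vanishing a.e. outside $\Omega$, and let

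$$\mathcal F(w)=\int_\Omega L(\nabla\phi+\nabla w)\,dx+\int_{\overline\Omega}F\Big(\frac{dD^sw}{d|D^sw|}\Big)\,d|D^sw|.$$

The measure $D^sw$ includes the jump across $\partial\Omega$, so $D^sw=0$ means that $w\in W_0^{1,1}(\Omega;\mathbb R^N)$. We call $w$ *critical* if $\mathcal F(w+t\varphi)$ and $\mathcal F(w+t\eta w)$ have zero derivative at $t=0$, for all $\varphi\in C^1_c(\Omega;\mathbb R^N)$ and $\eta\in C^1_c(\mathbb R^n)$. These derivatives exist, so minimizers of $\mathcal F$ are critical.

**Theorem 2.** *Let Assumption 1 hold with $1<\mu<\mu_n$, where in (L1) "quasiconvex" may be weakened to "rank-one convex". Then every critical $w\in\mathcal X$ belongs to $W^{1,1}_0(\Omega;\mathbb R^N)$.*

The first proposition shows that $\mu_2$ cannot be increased, and that Theorem 1 does reach beyond convexity.

**Proposition 1.** *(i) For $2<\mu\le3$ there are $L$ satisfying Assumption 1, $\Omega$ and $\phi$ such that (1) has no solution.*

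*(ii) For $n,N\ge2$ and $1<\mu<2$ there is $L$ satisfying Assumption 1 with $F$ not convex.*

*Proof.* Let $l_\mu$ be even with $l_\mu''=(1+t^2)^{-\mu/2}$. For $1<\mu\le3$, $\mu\ne2$, and a suitable additive constant, $l_\mu(|\xi|)$ satisfies Assumption 1.

(i) For $\mu>2$ the polar $l_\mu^*$ is bounded on its domain, so by [8] there is a scalar datum $\phi_1$ on an annulus without a solution. Take $\phi=(\phi_1,0,\dots,0)$. Replacing the last $N-1$ components of a competitor by zero does not increase the integral, so (1) has no solution either.

(ii) Müller [16] constructed a non-convex, quasiconvex, positively one-homogeneous $F_0\ge0$ on $\mathbb R^{2\times2}$. Average $F_0(P\xi)$ against a smooth density concentrated near $P=I$. The result $F_1$ has the same properties and is smooth at invertible matrices. By [13], it agrees with its convex envelope $F_1^{**}$ at singular matrices. Regard $F_1$ as a function of a $2\times2$ block of $\xi\in\mathbb M$.

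Choose $F_2$ convex, positively one-homogeneous and smooth away from $0$, with $F_1^{**}+\epsilon|\xi|\le F_2\le F_1^{**}+2\epsilon|\xi|$. Average $\max\{F_1,tF_2\}$ against a smooth density in $t$, concentrated sufficiently near $1$. This gives a quasiconvex $F_3$, smooth away from $0$, which tends to $F_1$ as $\epsilon\to0$. Take $L=\vartheta(F_3)+\epsilon\,l_\mu(|\xi|)$, where $\epsilon$ is small and $\vartheta$ is smooth, convex, constant near $0$ and equal to $t$ for $t\ge1$. ∎

From now on the hypotheses of Theorem 2 are in force, and $s=\mu-1\in(0,1)$. Define

$$Z(\xi)=\big(\xi/\langle\xi\rangle,\ \langle\xi\rangle^{-s/2}\big),\qquad\Delta(\xi,\zeta)=L(\zeta)-L(\xi)-DL(\xi)\cdot(\zeta-\xi).$$

For $|A|=1$ we have $Z(tA)\to(A,0)$ as $t\to\infty$. Given $\kappa>0$, call $\xi$ *bad* if the distance of $Z(\xi)$ from $\mathcal R\times\{0\}$ is at least $\kappa$.

**Proposition 2.** *There are $\kappa,c,C>0$ such that, for all $\xi,\zeta\in\mathbb M$ and $|A|=1$:*

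*(i) $|DL(\xi)-DL(\zeta)|\le C|Z(\xi)-Z(\zeta)|$;*

*(ii) $\langle\xi\rangle^{-1}|L(\xi)-DF(A)\cdot\xi|+|F(A)-DL(\xi)\cdot A|\le C|Z(\xi)-(A,0)|^2$;*

*(iii) $\langle\zeta\rangle^{-1}\Delta(\xi,\zeta)\ge c|Z(\xi)-Z(\zeta)|^2-C\,\mathbf 1_{\{\xi\text{ and }\zeta\text{ both bad}\}}$;*

*(iv) $F(A)-DL(\xi)\cdot A\ge c|Z(\xi)-(A,0)|^2$ if $A\in\mathcal R$.*

*Proof.* For $|\xi|\ge1$, (L2) gives $|D^2L(\xi)|\le C|\xi|^{-1}$ and $|D^2L(\xi)\hat\xi|\le C|\xi|^{-\mu}$. Integrating along spheres and rays proves (i). Part (ii) follows from (L2) and Taylor's formula for $F$. Part (iv) is the limit of (iii) for $\zeta=tA$.

To prove (iii), write $\Delta=L(\zeta)-DL(\xi)\cdot\zeta+G(\xi)$. Since $G$ is bounded below, $\Delta\ge-C\langle\zeta\rangle$, which settles the case of two bad matrices.

Let $A\in\mathcal R$. The function $L-c_0\sqrt{1+|\cdot|^2}$ is convex in the direction $A$, with asymptotic slope $F(A)-c_0$. Hence

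$$F(A)-DL(\xi)\cdot A\ge c_0\Big(1-\frac{A\cdot\xi}{\sqrt{1+|\xi|^2}}\Big).\tag{2}$$

Likewise $\tilde F=F-c_0|\cdot|$ satisfies $\tilde F(\zeta+tA)-\tilde F(tA)\le\tilde F(\zeta)$ for $t>0$. Letting $t\to\infty$,

$$F(\zeta)-DF(A)\cdot\zeta\ge c_0(|\zeta|-A\cdot\zeta).\tag{3}$$

By compactness, it suffices to prove $\Delta\ge c\langle\zeta\rangle|Z(\xi)-Z(\zeta)|^2$ eventually along sequences for which $Z(\xi)$ and $Z(\zeta)$ converge, and one limit is $(A,0)$ with $A\in\mathcal R$.

Suppose that the limits differ. Then $\liminf\Delta/\langle\zeta\rangle>0$. This follows from (2) if $Z(\zeta)\to(A,0)$. If instead $Z(\xi)\to(A,0)$, it follows from (3) when $|\zeta|\to\infty$, and from $G(\xi)\to\infty$ when $\zeta$ is bounded.

Suppose that both limits are $(A,0)$. By (3), $D^2F(A)$ is positive definite on $A^\perp$. Let $\xi$ be large with $\hat\xi$ near $A$, and let $\omega\perp\xi$. Since $D^2F(\xi)\xi=0$, (L2) and (L3) give

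$$D^2L(\xi)[\omega+t\hat\xi,\omega+t\hat\xi]\ge c\frac{|\omega|^2}{|\xi|}-C\frac{|\omega|^2+|t||\omega|}{|\xi|^\mu}+c\frac{t^2}{|\xi|^\mu}.$$

Thus $D^2L\ge cD^2(|\xi|-|\xi|^{1-s})$ on a convex truncated cone around $A$. Integrating, and putting $t=|\xi|/|\zeta|$, we get

$$\Delta\ge c|\zeta||\hat\xi-\hat\zeta|^2+c|\zeta|^{1-s}\big(st^{1-s}+(1-s)t^{-s}-1\big).$$

The last bracket is positive except for a non-degenerate double zero at $t=1$. Its behaviour at $0$ and $\infty$ then shows that it is at least $c(t^{-s/2}-1)^2$. This is the required bound. ∎

### Local problems

Let $w$ be critical. Near a point of $\overline\Omega$, choose a volume-preserving $C^2$ chart $\Phi$ that flattens the boundary, if necessary. Put $v=w\circ\Phi$, $J=(D\Phi)^{-1}$ and $P=\nabla\phi\circ\Phi$. After a dilation we may work in $B_1$, and the domain becomes $B_1\cap H$. Here $H=\mathbb R^n$ in the *interior case*, and $H=\{x_n>0\}$ in the *boundary case*. The map $v$ vanishes outside $H$.

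The fields $J,J^{-1},P$ are bounded by $C$ and have Lipschitz constants at most $Cr$, where initially $r=1$. Replacing $v$ by $v(y+\varrho\,\cdot)/\varrho$ gives a problem of the same kind with $r$ replaced by $\varrho r$; in the boundary case we take $y\in\partial H$. In the interior case we may also rotate. All constants below are uniform under these operations.

Set

$$\xi=\nabla v\,J+P,\qquad\sigma=DL(\xi)J^T,\qquad Z=Z(\xi),\qquad g=\sigma\cdot\nabla v-L(\xi)\ge-C.$$

On a Lebesgue-null set $\Sigma$ carrying $D^sv$, let $A$ be the density of $D^sv\,J$ with respect to its total variation. On $\Sigma$ we set instead $Z=(A,0)$ and $\sigma=DF(A)J^T$. Define

$$m=\langle\xi\rangle\mathbf 1_H\,dx+|D^sv\,J|,\qquad\mathsf e=L(\xi)\mathbf 1_H\,dx+F(A)|D^sv\,J|,\qquad M=m(B_1).$$

Note that $M\ge c$. Criticality says that $\operatorname{div}\sigma=0$ in $B_1\cap H$, and that

$$\int\eta\,d\mathsf e+\int_H\big(\eta g+\sigma\cdot(v\otimes\nabla\eta)\big)dx=0\qquad\text{for }\eta\in C^1_c(B_1).\tag{4}$$

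By Alberti's theorem [1], we may assume that $A\in\mathcal R$ on $\Sigma$. Let $\mathcal B$ be the set of points of $H\setminus\Sigma$ at which $\xi$ is bad.

Let $S$ be the set of $y\in\Sigma\cap\operatorname{supp}m$ such that

$$\limsup_{\varrho\to0}\varrho^{1-n}m(B_\varrho(y))<\infty.\tag{5}$$

In the boundary case we also require that $y\in\partial H$ and that $A(y)J(y)^{-1}$ have the form $a\otimes e_n$. Condition (5) fails only on an $\mathcal H^{n-1}$-null set, which $|Dv|$ does not charge [3, Theorem 2.56 and Lemma 3.76]. Therefore, if $D^sw\ne0$, some local problem has $m(S\cap B_{1/2})>0$.

A *kernel* is a bounded probability density $\rho$ vanishing outside $H\cap B_{1/10}$. Given $\eta\in C^2_c(B_{3/4})$ with $0\le\eta\le1$, put

$$Q(\rho)=\iint\eta(x)\rho(x-y)|Z(x)-Z(y)|^2dx\,dm(y),\qquad b(\rho)=\int_{\mathcal B}\int_{\mathcal B}\eta(x)\rho(x-y)\,dx\,dm(y).$$

**Proposition 3.** *Let the kernel $\rho$ vanish outside $\{|z|\le h,\ |z_n|\le d\}$, where $d\le h\le1/10$. Let $p\in\mathbb M$ and $U=(\sigma-p)\nabla\eta$. Then*

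$$cQ(\rho)-Cb(\rho)\le I_1+I_2+C(rhM+d),\tag{6}$$

*where*

$$I_1=\iint\rho(z)\big(\eta(y+z)-\eta(y)\big)dz\,d(\mathsf e-p\cdot Dv)(y),$$

$$I_2=-\int_0^1\!\!\iint\rho(z)\,U(y+tz)\cdot\Big(\frac{dDv}{dm}(y)\,z\Big)dz\,dm(y)\,dt.$$

*In particular,*

$$Q(\rho)\le C\int_{\mathcal B}\eta\,dm+Ch\int_{B_1}\Big(1+\sup_{B_h(y)}|\nabla\eta|\Big)dm(y).\tag{7}$$

*Proof.* Consider

$$I=\iint\eta(x)\rho(x-y)\big[d\mathsf e(y)-\sigma(x)\cdot dDv(y)+g(x)\mathbf 1_H(y)\,dy\big]dx.$$

Only points $x\in H$ contribute. Up to an error $O(rh)$, the density of the bracket with respect to $m$ is $\Delta(\xi(x),\xi(y))/\langle\xi(y)\rangle$ outside $\Sigma$, and $F(A(y))-DL(\xi(x))\cdot A(y)$ on $\Sigma$. By Proposition 2, $I\ge cQ(\rho)-Cb(\rho)-CrhM$.

The map $\eta\,(v*\rho)$ is Lipschitz and vanishes outside $H$, so it is a test function for $\operatorname{div}\sigma=0$. Use it, and subtract (4). With $\check\rho(z)=\rho(-z)$, this gives

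$$I=\int(\eta*\check\rho-\eta)\,d\mathsf e+\int_H\sigma\cdot\big((v*\rho-v)\otimes\nabla\eta\big)dx-\int_H\eta g\,(1-\mathbf 1_H*\rho)\,dx.$$

The last term, with its sign, is at most $Cd$. An integration by parts shows that the sum of the first two is unchanged when $(\mathsf e,\sigma)$ is replaced by $(\mathsf e-p\cdot Dv,\sigma-p)$. They then become $I_1$ and $\int U\cdot(v*\rho-v)\,dx$. The latter equals $I_2$: this is clear for continuous $U$, and follows for bounded $U$ by bounded a.e. approximation.

Taking $p=0$ gives (7). ∎

For $y\in S$ define the excess

$$E(y,\varrho)=\frac1{|B_\varrho(y)\cap H|}\int_{B_\varrho(y)\cap H}|Z-Z(y)|^2dx+\frac1{m(B_\varrho(y))}\int_{B_\varrho(y)}|Z-Z(y)|^2dm.$$

It is invariant under the rescalings above. Let $\rho^h$ be the uniform density on $B_h\cap H$.

**Proposition 4.** *If $T\subset S$ is a Borel set and $\eta=1$ on $T+B_{2h}$, then $\int_TE(y,h/4)\,dm\le CQ(\rho^h)$.*

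*Proof.* Put $\mathcal E(y)=\int\rho^h(x-y)|Z(x)-Z(y)|^2dx$. The first term of $E(y,h/4)$ is at most $C\mathcal E(y)$.

Let $\bar y\in B_{h/4}(y)\cap\overline H$. Both $y+(B_h\cap H)$ and $\bar y+(B_h\cap H)$ contain $B_{h/4}(y+\frac h2e_n)$. Hence $|Z(y)-Z(\bar y)|^2\le C(\mathcal E(y)+\mathcal E(\bar y))$.

Now integrate, and use Fubini's theorem together with

$$\int_{B_\varrho(\bar y)}\frac{dm(y)}{m(B_\varrho(y))}\le C.$$

This inequality follows by dividing $B_\varrho(\bar y)$ into boundedly many sets of diameter less than $\varrho$. ∎

## 3. Proof of Theorems 1 and 2

*Proof of Theorem 2.* Fix $\alpha$ with $s<\alpha<\mu_n-1$. Steps a)–d) establish the following statement.

**Claim.** *There are $\lambda,\gamma,\bar\delta>0$ with this property. If a local problem satisfies $0\in S$, $E(0,1)\le\delta$ and $r^\alpha\le\delta\le\bar\delta$, then*

$$m\big\{y\in S\cap B_{1/4}:\ E(y,\delta^\lambda)>\delta^{1+\alpha\lambda}\big\}\le\delta^\gamma M.$$

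**a) Control on thin sets.** Let $\varepsilon\in[\delta,1]$; then $r\le\varepsilon$. Write $Z_0=Z(0)=(A_0,0)$ and $p=\sigma(0)$. After a rotation in the interior case, $A_0J(0)^{-1}=a\otimes e_n$. Put

$$\omega=(|Z-Z_0|^2+\varepsilon)^{1/2}.$$

Since $\omega^2\ge\langle\xi\rangle^{-s}\ge\langle\xi\rangle^{-1}$ outside $\Sigma$, we have

$$c\le\int_{B_1}\omega^2dm\le2\varepsilon M.\tag{8}$$

Proposition 2 gives, $m$-a.e.,

$$|\sigma-p|+\Big|\frac{dDv}{dm}-a\otimes e_n\Big|\le C\omega,\qquad\Big|\frac{d(\mathsf e-p\cdot Dv)}{dm}\Big|\le C\omega^2,\tag{9}$$

and $|\sigma(x)-\sigma(y)|\le C|Z(x)-Z(y)|+Cr|x-y|$. It also shows that the divergence-free field $V=(p-\sigma)^Ta$ satisfies

$$|V|\le C(|Z-Z_0|+r),\qquad c|Z-Z_0|^2-Cr\le V_n\le C\omega^2.\tag{10}$$

For $\tau\le1/50$, let $\mathcal K_\tau$ be the set of kernels that are even in $z'$ and vanish outside $\{|z'|\le\tau,\ |z_n|\le\tau^2\sqrt\varepsilon\}$. Let $\rho_\tau\in\mathcal K_\tau$ be the uniform density on $\{|z'|<\tau,\ 0<z_n<\tau^2\sqrt\varepsilon\}$. For $y\in\overline B_{3/4}\cap\overline H$ we have

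$$\int\rho_\tau(x-y)|Z(x)-Z_0|^2dx\le C(\tau^{-n/2}\delta^{1/2}+r).\tag{11}$$

To see this, put $d=\tau^2\sqrt\varepsilon$ and test $\operatorname{div}V=0$ with $\varphi(x')\vartheta(x_n)$. Here $\varphi$ is a cutoff between the discs of radii $\tau$ and $2\tau$ about $y'$. The function $\vartheta$ is piecewise affine, supported in $[y_n,y_n+2\tau]$, with its peak $1$ at $y_n+d$. We obtain

$$\frac1d\int_{\{y_n<x_n<y_n+d\}}\varphi V_n\,dx\le\frac C\tau\int_{\operatorname{supp}(\varphi\vartheta)}|V|\,dx\le C\tau^{n-1}(\tau^{-n/2}\delta^{1/2}+r),$$

and (11) follows from (10).

**b) The mass of the bad set.** Let $\chi\in C_c^2(B_{3/4})$ with $0\le\chi\le1$, and take $\eta=\chi^2$. Set

$$k(y)=\sup_{B_{2\tau}(y)}\big(|\nabla\chi|^2+|D^2\chi|\big),\qquad X=\sup_{\rho\in\mathcal K_\tau}Q(\rho),\qquad Y=\int_{\mathcal B}\chi^2dm,$$

$$W=\tau^2\int_{B_1}(1+k)\omega^2dm+r\tau M.$$

The quantity $X$ is finite because $Z$ is bounded. We show that there is a constant $\varepsilon_1>0$ such that, if

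$$\int\rho_\tau(x-y)|Z(x)-Z_0|^2dx\le\varepsilon_1\quad\text{whenever }y\in\overline H\text{ and }\chi(y)>0,\tag{12}$$

then

$$X+Y\le CW.\tag{13}$$

Apply (6) to $\rho\in\mathcal K_\tau$. By (8), its last term is at most $CW$. The mean $\bar z$ of $\rho$ satisfies $|\bar z|\le\tau^2\sqrt\varepsilon$. Taylor's formula therefore gives $|\eta*\check\rho-\eta|\le C\tau^2(1+k)$, so $|I_1|\le CW$ by (9).

In $I_2$, write $U(y+tz)=U(y)+[U(y+tz)-U(y)]$. The first summand contributes at most $C|\bar z|\int\sqrt k\,\omega\,dm\le CW$. For the second, with $x=y+tz$, we have

$$\Big|\frac{dDv}{dm}(y)z\Big|\le C\tau\omega(y),$$

$$|U(x)-U(y)|\le C\sqrt{k(y)}\,\chi(x)|Z(x)-Z(y)|+C\tau(1+k(y))\,\omega(y).$$

The kernels $t^{-n}\rho(\cdot/t)$, $0<t\le1$, belong to $\mathcal K_\tau$. So the Cauchy–Schwarz inequality yields

$$cQ(\rho)-Cb(\rho)\le C\sqrt{XW}+CW\qquad\text{for }\rho\in\mathcal K_\tau.\tag{14}$$

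For $|x-y|\le2\tau$ we have

$$\tfrac12\chi(y)^2-4\tau^2k(y)\le\chi(x)^2\le2\chi(y)^2+8\tau^2k(y).$$

Moreover $\tau^2\int_{\mathcal B}k\,dm\le CW$, because $\omega\ge\kappa$ on $\mathcal B$. Hence $b(\rho)\le2Y+CW$ for every $\rho\in\mathcal K_\tau$.

Now take $\rho=\rho_\tau$, and let $y\in\mathcal B$ with $\chi(y)>0$. By (12), the set where $|Z(x)-Z_0|\ge\kappa/2$ has $\rho_\tau(\cdot-y)$-measure at most $\epsilon:=4\varepsilon_1/\kappa^2$. Outside this set, $x\notin\mathcal B$ and $|Z(x)-Z(y)|\ge\kappa/2$. Thus

$$b(\rho_\tau)\le2\epsilon Y+CW,\qquad Q(\rho_\tau)\ge\tfrac18\kappa^2(1-\epsilon)Y-CW.$$

For $\varepsilon_1$ small, (14) gives $Y\le C\sqrt{XW}+CW$. Using (14) again for arbitrary $\rho$, we get $X\le C\sqrt{XW}+CW$. This proves (13).

**c) The Claim for $n\ge3$.** Take $\varepsilon=\delta$, $\tau=K\delta^{1/n}$, and a fixed $\chi$ equal to $1$ on $B_{1/2}$. By (11), condition (12) holds for a large constant $K\ge2$ and small $\delta$. Also $r\le\delta^{1/\alpha}\le\delta^{1+n/4}\le\tau\varepsilon$. So (8) and (13) give $X\le C\delta^{1+2/n}M$.

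Put $\lambda=\frac12+\frac2n$ and $h=4\delta^\lambda$. Then $\rho^h\in\mathcal K_\tau$, and Proposition 4 gives

$$\int_{S\cap B_{1/4}}E(y,\delta^\lambda)\,dm\le C\delta^{1+2/n}M.$$

Since $\alpha<\frac4{n+4}$, we have $\alpha\lambda<\frac2n$. The Claim follows from Chebyshev's inequality.

**d) The Claim for $n=2$.** We apply (13) at many scales, each time removing the places where (12) may fail.

Choose an integer $\nu\ge3$ such that $\beta:=1-2/\nu>\alpha$. Then choose an integer $\ell$ with $(\beta-\alpha)\ell\ge4\nu+2$. Put

$$\varepsilon=\delta^{1/3},\qquad q=\varepsilon^{1/\nu},\qquad\tau_j=q^j,\qquad d_j=\sqrt\varepsilon\,\tau_j.$$

Constants may now depend on $\nu$ and $\ell$, and $\delta$ is small in terms of them. For $y\in\overline B_{3/4}\cap\overline H$ define

$$\Lambda_\tau(y)=\int\rho_\tau(x-y)\,\omega(x)^2dx.$$

*A comparison.* Add a large multiple of $\varepsilon e_2$ to $V$. By (10), the resulting field has a Lipschitz stream function $\psi$ on $B_1\cap\overline H$ with

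$$c\omega^2\le\partial_1\psi\le C\omega^2,\qquad|\partial_2\psi|\le C\omega.$$

Since $\omega\ge\sqrt\varepsilon$, there is $c_1\in(0,1]$ such that $\psi$ is non-decreasing in every direction $(1,t)$ with $|t|\le c_1\sqrt\varepsilon$. Let $c_2=c_1/8$. Then

$$\bar\tau\Lambda_{\bar\tau}(\bar y)\le C\tau\Lambda_\tau(y)\qquad\text{if }\ 2\bar\tau\le\tau\le\min\{c_2,\tfrac1{50}\}\ \text{ and }\ |y-\bar y|\le c_2\sqrt\varepsilon\,\tau.\tag{15}$$

Indeed, each horizontal section of the larger rectangle extends at least $\tau/4$ beyond each horizontal section of the smaller one, on both sides. Their heights differ by at most $c_1\sqrt\varepsilon\,\tau/4$. So the increment of $\psi$ along the former is at least its increment along the latter.

*The cutoffs.* For a large constant $K$ and $1\le i\le\ell$, define subsets of $\overline B_{3/4}\cap\overline H$ by

$$\Gamma_i=\{\Lambda_{\tau_i}\ge K^i\varepsilon\},\qquad N_i=\{\operatorname{dist}(\cdot,\Gamma_i)\le c_2d_i\}.$$

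By (11), $\Lambda_{\tau_1}\le\varepsilon+C(q^{-1}\varepsilon^{3/2}+r)\le C\varepsilon$. Hence $\Gamma_1=\emptyset$.

Fix numbers

$$\tfrac34>R_1>R_1'>R_2>\dots>R'_\ell>\tfrac12,\qquad0<t_1<t_1'<t_2<\dots<t_\ell'<c_2.$$

Let $\zeta_j$ be a cutoff equal to $1$ on $B_{R_j'}$ and supported in $B_{R_j}$. Let $\zeta_{ij}$ be a cutoff that vanishes where $\operatorname{dist}(\cdot,\Gamma_i)\le t_jd_i$ and equals $1$ where $\operatorname{dist}(\cdot,\Gamma_i)\ge t_j'd_i$, with $|\nabla\zeta_{ij}|^2+|D^2\zeta_{ij}|\le Cd_i^{-2}$. Set

$$\chi_j=\zeta_j\prod_{2\le i\le j-\nu+1}\zeta_{ij}.$$

Let $k_j,X_j,Y_j$ be the quantities of step b) for the pair $(\chi_j,\tau_j)$.

For the indices in this product, $\tau_j/d_i\le q^{\nu/2-1}$ is small. Consequently, if $y$ lies within $2\tau_j$ of $\operatorname{supp}\chi_j$, then:

- $y\notin\Gamma_i$ for all $i\le j-\nu+1$;
- $\chi_l=1$ on $B_{2\tau_l}(y)$ for all $l<j$.

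For $2\le i\le\ell$ put

$$T_i=\{y\in N_i\setminus\Gamma_{i-1}:\ \chi_{i-1}=1\text{ on }B_{2\tau_{i-1}}(y)\}.$$

The two properties just listed give, on $\overline H$,

$$k_j\le C+C\sum_{2\le i\le j-\nu+1}d_i^{-2}\,\mathbf 1_{T_i}.\tag{16}$$

If $y\in\overline H$ and $\chi_j(y)>0$, then $y\notin\Gamma_i$ for $i=\max\{1,j-\nu+1\}$. By (15), $\Lambda_{\tau_j}(y)\le Cq^{1-\nu}\varepsilon=Cq$. Thus (12) holds for $(\chi_j,\tau_j)$.

*The cost of the cutoffs.* Let $y\in T_i$. Then $\Lambda_{\tau_{i-1}}(y)<K^{i-1}\varepsilon$. By (15), $\Lambda_{2\tau_i}(y)\ge c_3K^i\varepsilon$, with $c_3$ independent of $K$. Put

$$D(y)=\int(\rho_{\tau_{i-1}}+\rho_{2\tau_i})(x-y)\,|Z(x)-Z(y)|^2dx.$$

Since $|\omega(x)-\omega(y)|\le|Z(x)-Z(y)|$, we have

$$\omega(y)^2\le2D(y)+2K^{i-1}\varepsilon,\qquad c_3K^i\varepsilon\le2D(y)+2\omega(y)^2.$$

For $K\ge8/c_3$ these imply $\omega(y)^2\le6D(y)$. Both kernels in $D$ belong to $\mathcal K_{\tau_{i-1}}$, so

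$$\varepsilon\,m(T_i)\le\int_{T_i}\omega^2dm\le12X_{i-1}.\tag{17}$$

Combining (8), (13), (16) and (17),

$$X_j+Y_j\le C\varepsilon q^jM+C\sum_{2\le i\le j-\nu+1}q^{2(j-i)-\nu}X_{i-1}.$$

For $j-i\ge\nu-1$, the choice of $\beta$ gives $2(j-i)-\nu+\beta(i-1)\ge\beta j$. A finite induction therefore yields

$$X_j+Y_j\le C\varepsilon q^{\beta j}M,\qquad m(T_i)\le Cq^{\beta(i-1)}M.\tag{18}$$

*The new excess.* Put $\lambda=(\ell+1)/(3\nu)$ and $h=4\delta^\lambda=4q^{\ell+1}\le\tau_\ell$. Apply (7) with $\eta=\chi_\ell^2$. By (16) and (18),

$$Q(\rho^h)\le CY_\ell+Ch\Big(M+\sum_{2\le i\le\ell-\nu+1}d_i^{-1}m(T_i)\Big)\le Cq^{\beta\ell-\nu}M.$$

If a point of $B_{1/4}$ belongs to some $N_i$, then it belongs to $T_i$ for the least such $i$. By (18), these points have total mass at most $Cq^\beta M$.

Let $T$ be the set of the remaining points of $S\cap B_{1/4}$. Then $\chi_\ell=1$ on $T+B_{2h}$. By Proposition 4, the subset of $T$ where

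$$E(y,\delta^\lambda)>\delta^{1+\alpha\lambda}=q^{3\nu+\alpha(\ell+1)}$$

has mass at most $Cq^{(\beta-\alpha)\ell-4\nu-\alpha}M\le CqM$. The Claim follows with $\gamma=\beta/(6\nu)$.

**e) Conclusion.** Suppose that $D^sw\ne0$. Fix a local problem, with $r=1$, and a compact set $S_*\subset S\cap B_{1/2}$ with $m(S_*)>0$.

The set $S_*$ is Lebesgue-null, while the restriction of $m$ to $\mathcal B$ is absolutely continuous. So we can choose $\eta$ equal to $1$ near $S_*$ with $\int_{\mathcal B}\eta\,dm$ arbitrarily small. By (7) and Proposition 4,

$$\int_{S_*}E(y,\varrho)\,dm\to0\qquad\text{as }\varrho\to0.$$

Take $\delta_0\le\bar\delta$ small, to be fixed below. Then take $r_0\le\min\{\frac12,\delta_0^{1/\alpha}\}$ so small that

$$S_0=\{y\in S_*:\ E(y,r_0)\le\delta_0\}$$

has mass greater than $m(S_*)/2$. Define

$$\delta_{j+1}=\delta_j^{1+\alpha\lambda},\qquad r_{j+1}=\delta_j^\lambda r_j,\qquad S_{j+1}=\{y\in S_j:\ E(y,r_{j+1})\le\delta_{j+1}\}.$$

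The ratio $r_j^\alpha/\delta_j$ is independent of $j$ and at most $1$. Hence the Claim applies, after rescaling, in $B_{r_j}(y)$ for every $y\in S_j$.

Apply it at the points of a maximal $r_j/4$-separated subset of $S_j$. The corresponding balls of radius $r_j/4$ cover $S_j$, and those of radius $r_j$ have bounded overlap. Thus

$$m(S_j\setminus S_{j+1})\le C\delta_j^\gamma M.$$

Fix $\delta_0$ so small that the sum of these bounds is less than $m(S_*)/2$. Then there is a point $y\in\bigcap_jS_j$.

The last component of $Z(y)$ is zero. So the mean of $\langle\xi\rangle^{-s}$ on $B_{r_j}(y)\cap H$ is at most $\delta_j$, a fixed multiple of $r_j^\alpha$. By (5), the mean of $\langle\xi\rangle$ on the same set is at most $C/r_j$. Jensen's inequality gives $r_j^s\le Cr_j^\alpha$ for all $j$, with $C$ independent of $j$. This is impossible, since $\alpha>s$ and $r_j\to0$. ∎

*Proof of Theorem 1.* We use the theorem of Ambrosio and Dal Maso [2]. If $f$ is quasiconvex, bounded below and of at most linear growth, with recession function $f^\infty$, then

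$$u\mapsto\int f(\nabla u)\,dx+\int f^\infty\Big(\frac{dD^su}{d|D^su|}\Big)d|D^su|$$

is lower semicontinuous on $BV$ under $L^1$ convergence. We apply it on a ball containing $\overline\Omega$, to which $\phi$ has been extended.

It follows that $\mathcal F$ is lower semicontinuous, and it is coercive by (L1). So $\mathcal F$ has minimizers in $\mathcal X$. By Theorem 2 they all belong to $W_0^{1,1}(\Omega;\mathbb R^N)$. Hence (1) is solvable, and its minimum is $\min\mathcal F$.

Let $(u_j)$ be a minimizing sequence for (1). Along a subsequence, $u_j-\phi$ converges in $L^1$ to a minimizer of $\mathcal F$, so $u_j$ converges to a solution $u$. The integrals of $L-c_0\sqrt{1+|\cdot|^2}$ and of $c_0\sqrt{1+|\cdot|^2}$ are both lower semicontinuous, and their sum converges. Therefore each converges.

Put $V_j=(1,\nabla u_j)$ and $V=(1,\nabla u)$, so that $\int_\Omega|V_j|\to\int_\Omega|V|$. For $\Psi$ smooth and compactly supported in $\Omega$, with $|\Psi|\le1$, we have

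$$\int_\Omega\Big|\frac{V_j}{|V_j|}-\Psi\Big|^2dx\le2\int_\Omega(|V_j|-V_j\cdot\Psi)\,dx\ \longrightarrow\ 2\int_\Omega(|V|-V\cdot\Psi)\,dx.$$

Letting $\Psi$ approach $V/|V|$ shows that $\nabla u_j\to\nabla u$ in measure. Together with the convergence of $\int_\Omega|V_j|$, this gives convergence in $L^1$. ∎

## References

[1] G. Alberti, *Rank one property for derivatives of functions with bounded variation*, Proc. Roy. Soc. Edinburgh Sect. A 123 (1993), 239–274.

[2] L. Ambrosio, G. Dal Maso, *On the relaxation in $BV(\Omega;\mathbb R^m)$ of quasi-convex integrals*, J. Funct. Anal. 109 (1992), 76–97.

[3] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[4] G. Anzellotti, *The Euler equation for functionals with linear growth*, Trans. Amer. Math. Soc. 290 (1985), 483–501.

[5] L. Beck, M. Bulíček, E. Maringová, *Globally Lipschitz minimizers for variational problems with linear growth*, ESAIM Control Optim. Calc. Var. 24 (2018); arXiv:1609.07601.

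[6] L. Beck, T. Schmidt, *On the Dirichlet problem for variational integrals in BV*, J. Reine Angew. Math. 674 (2013), 113–194.

[7] M. Bildhauer, *Convex Variational Problems*, Lecture Notes in Math. 1818, Springer, 2003.

[8] A. Cellina, V. Staicu, *The existence of solutions to variational problems of slow growth*, J. Differential Equations 260 (2016).

[9] A. Cellina, G. Treu, S. Zagatti, *On the minimum problem for a class of non-coercive functionals*, J. Differential Equations 127 (1996), 225–262.

[10] L. Fussangel, F. Gmeineder, H. T. Nguyen, *Gradient integrability and absolute continuity for the Dirichlet problem on BV*, arXiv:2612.39724.

[11] F. Gmeineder, *The sharp ellipticity threshold for $W^{1,1}$-regularity*, arXiv:2609.29826.

[12] F. Gmeineder, J. Kristensen, *Partial regularity for BV minimizers*, Arch. Ration. Mech. Anal. 232 (2019); arXiv:1803.09612.

[13] B. Kirchheim, J. Kristensen, *On rank one convex functions that are homogeneous of degree one*, Arch. Ration. Mech. Anal. 221 (2016), 527–558.

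[14] G. P. Leonardi, G. Saracco, *Rigidity and trace properties of divergence-measure vector fields*, Adv. Calc. Var. 15 (2022), 133–149.

[15] D. Meyer, *On the attainment of boundary data in variational problems with linear growth*, arXiv:2510.01515.

[16] S. Müller, *On quasiconvex functions which are homogeneous of degree 1*, Indiana Univ. Math. J. 41 (1992), 295–301.
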